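\documentclass{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\tr}{tr}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\title{A direct proof of the Edgeworth expansion for Posterior Bootstrap with prior penalization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the second order Edgeworth expansion of \citet{pompe} for the density of Posterior Bootstrap draws. The score equation is linear in the weights, so we solve it for some of the weights instead of the parameter. This gives the density exactly, and the expansion follows by Fourier inversion for a linear statistic. No stochastic expansion of the draw, transformation theorem or calculation of its cumulants is needed. The polynomial is explicit in every dimension, and a linear independence assumption is removed. Under the original assumptions the expansion holds for the maximizer near the pseudo-true parameter, which for non-negative weights is the global maximizer with probability tending to 1. For the law of the global maximizer itself, a moment of order $1+\eta$ of the log likelihood suffices, and a counterexample shows that a first moment does not.
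\end{abstract}

\section{Introduction}
\subsection{Prior information in Weighted Likelihood Bootstrap}
When a parametric model is wrong, its posterior can misstate the uncertainty about the parameter. Weighted Likelihood Bootstrap \citep{newton} maximizes a randomly weighted log likelihood instead, and its draws are asymptotically normal with the sandwich covariance matrix \citep{lyddon}. Let $x_1,\ldots,x_n$ be independent observations from a distribution with density $p^*$. Let $\ell(x,\theta)=\log f(x|\theta)$, $\theta\in\Theta\subseteq\R^d$, be a possibly misspecified log likelihood, and let $\pi$ be a prior density. Posterior Bootstrap \citep[Algorithm 1]{pompe} draws weights $w_1,\ldots,w_n$, by default from $\mathrm{Exp}(1)$, and returns
\begin{equation*}
\tilde\theta=\mathop{\mathrm{arg\,max}}_{\theta\in\Theta}L(\theta),\qquad L(\theta)=\sum_{j=1}^n w_j\ell(x_j,\theta)+r(\theta).
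\end{equation*}
The penalty is $r=w_0\log\pi$ with a fixed $w_0\ge0$. For a product prior one may take $r(\theta)=\sum_k w_{0,k}\log\pi_k(\theta_k)$ with $w_{0,k}\ge0$.

The prior does not affect the normal limit. Theorem 2 of \citet{pompe} identifies its effect on the density of $\tilde\theta$ at order $n^{-1/2}$, and the rule proposed there for choosing $w_0$ rests on that theorem. Our aim is to prove it by a simpler method.

\subsection{Edgeworth expansions and exact density formulae}
The argument of \citet{pompe} follows \citet{bg} and \citet{ghosh}, and has four steps. The draw is approximated by a quadratic polynomial in the weighted score and Hessian. A joint expansion of these $d(d+3)/2$ variables is derived. A transformation theorem carries that expansion through the polynomial. Finally, the cumulants of the polynomial are computed. \citet{dbp} take the same route for survey data, and \citet{dl} also start from a stochastic approximation in their treatment of the perturbation bootstrap. To reach a statement about densities in this way one must further show that the discarded remainder does not change the density, which does not follow from its being small in probability.

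We avoid all four steps. The density of a root of a random equation at a point $y$ can be written in terms of the equation and its Jacobian at that single point. Formulae of this Kac--Rice type were developed for estimators by \citet{skovgaard}, \citet{jw}, \citet{ha} and \citet{afr}, largely as a basis for saddlepoint and large deviation approximations; see also \citet{field}. This is the closest earlier work to our method. What we add is that linearity in the weights reduces the formula to a change of variables, and gives the conditional moment bounds needed to expand it under the weak assumptions of \citet{pompe}.

Several smaller devices are also classical. We recover the tails from the total mass as in \citet{scheffe}, and split a bounded part off a density as in \citet{prokhorov}. The treatment of distant maxima combines suprema over blocks of observations \citep{perlman} with the level set decomposition behind multiplier inequalities \citep[Section 2.9]{vw}.

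\section{Posterior Bootstrap via prior penalization}
\subsection{Setting and assumptions}
We write $E_{p^*}$ for expectation over the data and $X$ for a generic observation.

\begin{assumption}\label{a:lik}(Log likelihood). The function $\ell$ is measurable, $\sup_{x,\theta}\ell(x,\theta)<\infty$, and $\ell(X,\theta)$ is integrable for each $\theta$.
\end{assumption}
\begin{assumption}\label{a:id}(Identifiability). The function $E_{p^*}\ell(X,\theta)$ has a unique maximizer $\theta^*$. Each $\delta>0$ admits an $\epsilon>0$ such that, with probability tending to 1,
\[
\sup_{\|\theta-\theta^*\|\ge\delta}\ \sum_{j=1}^n\{\ell(x_j,\theta)-\ell(x_j,\theta^*)\}\le-\epsilon n.
\]
\end{assumption}
\begin{assumption}\label{a:smooth}(Smoothness). For almost every $x$, the function $\ell(x,\cdot)$ is $C^3$ on an open ball $B\subseteq\Theta$ containing $\theta^*$. On $B$ its first and second derivatives are bounded by a function $G(x)$ with $E_{p^*}G(X)^4<\infty$, and its third derivatives by an integrable function.
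\end{assumption}
\begin{assumption}\label{a:info}(Information matrices). Both $I=E_{p^*}\{\nabla\ell(X,\theta^*)\nabla\ell(X,\theta^*)^T\}$ and $J=-E_{p^*}\{D^2\ell(X,\theta^*)\}$ are positive definite.
\end{assumption}
\begin{assumption}\label{a:w}(Weights). The weights are independent copies of a variable $W$, independent of the data. It has a density $g$, moments of all orders, mean 1 and variance 1.
\end{assumption}
\begin{assumption}\label{a:prior}(Prior). The function $\log\pi$, and hence $r$, is measurable, bounded above, and $C^2$ near $\theta^*$.
\end{assumption}

These are the assumptions of \citet{pompe}, without the third derivative of the prior and without linear independence of the first and second derivatives of $\ell$. As the result concerns densities, we read the continuity of $W$ required there as absolute continuity.

As usual, suprema and maximizers are taken to be measurable. We set $\tilde\theta=\infty$ if $L$ has no maximizer. For a small closed ball $U$ centred at $\theta^*$, let $\tilde\theta_U$ be a maximizer of $L$ over $U$, chosen equal to $\tilde\theta$ whenever $\tilde\theta\in U$. Let $\hat\theta$ be the maximum likelihood estimator, and put
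\[
I_n=\frac1n\sum_{j=1}^n\nabla\ell(x_j,\hat\theta)\nabla\ell(x_j,\hat\theta)^T,\qquad J_n=-\frac1n\sum_{j=1}^nD^2\ell(x_j,\hat\theta).
\]

\subsection{Asymptotic results}
Let $\gamma=E(W-1)^3$, $M=J^{-1}I^{1/2}$ and
\begin{gather*}
b=I^{-1/2}\nabla r(\theta^*),\qquad s=I^{-1/2}\nabla\ell(X,\theta^*),\qquad H=I^{-1/2}D^2\ell(X,\theta^*)M,\\
Q(y)=\sum_{k=1}^d(My)_k\,I^{-1/2}E_{p^*}\{\partial_kD^2\ell(X,\theta^*)\}M.
\end{gather*}
With $\phi$ the standard normal density on $\R^d$, define
\begin{align}
q_n(y)&=\phi(y)\left\{1+\frac{b^Ty}{n^{1/2}}+\frac{P_3(y)}{n^{1/2}}\right\},\label{eq:q}\\
P_3(y)&=\tfrac12y^TQ(y)y-\tr Q(y)+E_{p^*}\{(y^THy-\tr H)s^Ty-s^THy\}\nonumber\\
&\qquad+\tfrac{\gamma}{6}E_{p^*}\{(s^Ty)^3-3\|s\|^2s^Ty\}.\label{eq:P}
\end{align}
The prior enters only through $\nabla r(\theta^*)=w_0\cdot\nabla\log\pi(\theta^*)$ in $b$, and the cubic polynomial $P_3$ is free of it.

For a draw $\vartheta$, put $Y=I_n^{-1/2}J_nn^{1/2}(\vartheta-\hat\theta)$. We say that $\vartheta$ \emph{has the expansion $q_n$} if two statements hold. First,
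\begin{equation}\label{eq:tv}
\sup_{A\text{ Borel}}\Big|\pr(Y\in A\mid x_{1:n})-\int_Aq_n(y)\dd y\Big|=o_P(n^{-1/2}).
\end{equation}
Second, if $g$ is bounded, then with probability tending to 1 the conditional law of $Y$ has a density $p_n$ on the ball $\|y\|<\log n$, and
\begin{equation}\label{eq:sup}
\sup_{\|y\|<\log n}|p_n(y)-q_n(y)|=o_P(n^{-1/2}).
\end{equation}
Thus the expansion of the density is valid in $L^1$ for all weights, and also pointwise for weights such as $\mathrm{Exp}(1)$.

For $d=1$, write $\mu_3=E_{p^*}(\ell''')$, $A_3=E_{p^*}\{(\ell')^3\}$ and $L_{1,2}=E_{p^*}(\ell'\ell'')$, with derivatives in $\theta$ evaluated at $(X,\theta^*)$. As in \citet{pompe}, a well-specified model is understood to satisfy the Bartlett identities $I=J$ and $3L_{1,2}=-(A_3+\mu_3)$.

\begin{thm}\label{thm}
Let Assumptions \ref{a:lik}--\ref{a:prior} hold, and let $U$ be sufficiently small.
\begin{enumerate}
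\item[(a)] The draw $\tilde\theta_U$ has the expansion $q_n$.
\item[(b)] If $W\ge0$, then $\pr(\tilde\theta=\tilde\theta_U\mid x_{1:n})\to1$ in probability.
\item[(c)] If $W\ge0$ and $E_{p^*}|\ell(X,\theta^*)|^{1+\eta}<\infty$ for some $\eta>0$, then $\tilde\theta$ has the expansion $q_n$.
\end{enumerate}
For $d=1$ we have $q_n(y)=\phi(y)\{1+\kappa_{1,n}y+\kappa_{3,n}(y^3-3y)/6\}$, where
\begin{equation}\label{eq:kappa}
\begin{split}
n^{1/2}\kappa_{1,n}&=\frac{w_0\nabla\log\pi(\theta^*)}{I^{1/2}}+\frac{\mu_3I^{1/2}}{2J^2}+\frac{L_{1,2}}{I^{1/2}J},\\
n^{1/2}\kappa_{3,n}&=\frac{\gamma A_3}{I^{3/2}}+\frac{3\mu_3I^{1/2}}{J^2}+\frac{6L_{1,2}}{I^{1/2}J}.
\end{split}
\end{equation}
If moreover the model is well specified and $\gamma=2$, then
\begin{equation}\label{eq:well}
q_n(y)=\phi(y)\left\{1+\frac{w_0\nabla\log\pi(\theta^*)\,y}{n^{1/2}I^{1/2}}-\frac{(A_3+\mu_3)y}{3n^{1/2}I^{3/2}}+\frac{\mu_3y^3}{6n^{1/2}I^{3/2}}\right\}.
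\end{equation}
\end{thm}

Theorem 2 of \citet{pompe} asserts these formulae for $\tilde\theta$ with probability tending to 1. Parts (a) and (b) give this with no further condition on the model: outside an event of vanishing probability, the output of the algorithm equals a variable that has the expansion. Stating expansions for the local solution is customary \citep{bg,dl}. If the exceptional event must depend on the data alone, the assertion is part (c). In that reading it is false under the original assumptions alone, as Section~\ref{sec:lim} shows.

The idea of the proof is as follows. Let $\Psi(y)=0$ be the score equation in the coordinates of $Y$. Solving it for $d$ of the weights shows that, up to a negligible error,
\[
p_n(y)=\{\text{density of }\Psi(y)\text{ at }0\}\times E\{\det\Psi'(y)\mid\Psi(y)=0\}.
\]
The matrix $\Psi'(y)$ is close to the identity $\Id$, so its determinant can be replaced by $1+\tr\{\Psi'(y)-\Id\}$. Both this trace and $\Psi(y)$ are affine in the weights, and Fourier inversion gives the terms of \eqref{eq:P} directly. The details are in Appendix~\ref{app:proof}.

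The one-dimensional formulae are special cases of \eqref{eq:P}. Put $\alpha=A_3/I^{3/2}$, $\beta=L_{1,2}/(I^{1/2}J)$ and $\nu=\mu_3I^{1/2}/J^2$, so that $E_{p^*}(s^3)=\alpha$, $E_{p^*}(Hs)=\beta$ and $Q(y)=\nu y$. Then
\[
P_3(y)=\nu\Big(\frac{y^3}2-y\Big)+\beta(y^3-2y)+\gamma\alpha\frac{y^3-3y}6=\Big(\frac\nu2+\beta\Big)y+(\gamma\alpha+3\nu+6\beta)\frac{y^3-3y}6,
\]
which is \eqref{eq:kappa}. The Bartlett identities give $3\beta=-(\alpha+\nu)$. With $\gamma=2$ we obtain $P_3(y)=\nu y^3/6-(\alpha+\nu)y/3$, which is \eqref{eq:well}.

\section{Limitations of the expansion}\label{sec:lim}
Three conditions appear above that are absent from the original statement: the moment in (c), the sign of $W$ in (b) and (c), and the boundedness of $g$ in \eqref{eq:sup}. The last two hold for the default weights. None of the three can be omitted.

\begin{prop}\label{prop}
Each of the following occurs in an example with $d=1$ and $w_0=0$ that satisfies all the assumptions of \citet{pompe}.
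\begin{enumerate}
\item[(a)] The weights are $\mathrm{Exp}(1)$, but along a subsequence, with probability tending to 1, the standardized density of $\tilde\theta$ is below $q_n-n^{-1/4}$ almost everywhere on any given bounded interval.
\item[(b)] For every $n$, the function $L$ is unbounded above with probability at least $\pr(W<0)>0$.
\item[(c)] The weights are non-negative, but the standardized density of $\tilde\theta$ is essentially unbounded near $0$ for every $n\ge2$.
\end{enumerate}
\end{prop}
The examples are in Appendix~\ref{app:ex}. In the first, a moderately large weight on one outlying observation moves the global maximum to a distant part of $\Theta$.

\appendix
\section{Proof of Theorem~\ref{thm}}\label{app:proof}
\subsection{Summary and standard tools}
Lemma~\ref{lem:exact} gives the density exactly, Lemma~\ref{lem:mom} bounds the error terms, and Lemma~\ref{lem:llt} evaluates the main terms. Besides Fourier inversion and Plancherel's identity we use three textbook facts.
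\begin{itemize}
\item \emph{Uniform strong law} \citep{jennrich}. If $h(x,\theta)$ is continuous in $\theta$ on a compact set and bounded by an integrable function of $x$, then its sample averages converge to its mean uniformly in $\theta$, almost surely.
\item \emph{Change of variables} \citep[Section 3.3]{eg}. If a $C^1$ map $v$ from an open subset of $\R^d$ to $\R^d$ is injective on a Borel set $A$, then $\int_{v(A)}h=\int_Ah(v)|\det v'|$ for Borel $h\ge0$.
\item \emph{Moment inequality} \citep{mz}. For independent centred vectors $\xi_l$ of fixed dimension and $k\ge2$, we have $E\|\sum_l\xi_l\|^k\le C_kE(\sum_l\|\xi_l\|^2)^{k/2}$.
\end{itemize}

\subsection{Notation}
Let $\lambda$ be the smallest eigenvalue of $J$. By dominated convergence, for every sufficiently small $U$ the function
\[
\omega(x)=\sup_{\theta,\theta'\in U}\|D^2\ell(x,\theta)-D^2\ell(x,\theta')\|
\]
satisfies $E_{p^*}\omega(X)<\lambda/2$. Fix such a $U\subset B$, near which $r$ is $C^2$.

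Assumption~\ref{a:id} gives $\hat\theta\to\theta^*$ in probability. By passing to subsequences, it suffices to prove the theorem, with $o$ in place of $o_P$, for a fixed data sequence along which $\hat\theta\to\theta^*$ and the strong laws used below hold. From now on $E$ and $\pr$ refer to the weights, $n$ is large, and $\|y\|<\log n$. All estimates are uniform in $y$, and $c,C$ denote positive constants independent of $n$ and $y$. Put
\begin{gather*}
\theta_y=\hat\theta+n^{-1/2}J_n^{-1}I_n^{1/2}y,\qquad a_j=n^{-1/2}I_n^{-1/2}\nabla\ell(x_j,\theta_y),\qquad V=\sum_ja_ja_j^T,\\
\Psi=-n^{-1/2}I_n^{-1/2}\nabla L(\theta_y)=m-S,\qquad m=E\Psi,\qquad S=\sum_j(w_j-1)a_j.
\end{gather*}
These are functions of $y$, a prime denotes the Jacobian in $y$, and $h_j=\tr a_j'$. The uniform strong law gives $I_n\to I$, $J_n\to J$ and $V\to\Id$. Moreover
\begin{equation}\label{eq:size}
\|a_j\|\le Cn^{-1/2}G(x_j),\qquad\|a_j'\|\le Cn^{-1}G(x_j),\qquad\sum_jG(x_j)^4\le Cn.
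\end{equation}

Since $I$ is positive definite, $d$ independent scores at $\theta^*$ span $\R^d$ with positive probability. By continuity there is a $c$ such that, with positive probability, the matrix of these scores has all singular values above $c$ for all $\|\theta-\theta^*\|\le c$. The strong law for consecutive $d$-tuples therefore provides at least $cn$ disjoint sets $F$ of $d$ indices such that the matrix $a_F=(a_j)_{j\in F}$ satisfies
\begin{equation}\label{eq:frame}
\|a_F^{-1}\|\le Cn^{1/2}\quad\text{for all }y.
\end{equation}
We call these sets \emph{frames}. Until the last step of Section~\ref{sec:a} we use only the following property of the weights. It holds with $g_j=g$ when $g$ is bounded.
\begin{itemize}
\item[(W)] The $w_j$ are independent. The density $g_j$ of $w_j$ is one of two fixed densities, each with all moments finite and the same first three moments as $W$. It is bounded if $j$ belongs to a frame.
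\end{itemize}

Fix $y$ and a frame $F$. Write $g_F=\prod_{j\in F}g_j$, and let the subscript $-F$ indicate that the indices in $F$ are omitted. The equation $S=z$ defines an affine subspace of weights, on which $w_F$ equals
\[
v=(1,\ldots,1)^T+a_F^{-1}(z-S_{-F}).
\]
In the coordinates $w_{-F}$ its surface element is $\mathrm{d}\sigma=(\det V)^{1/2}|\det a_F|^{-1}\dd w_{-F}$. For a function $T$ of the weights, define
\begin{equation}\label{eq:R}
R_z(T)=(\det V)^{-1/2}\int_{S=z}T\prod_jg_j(w_j)\dd\sigma=|\det a_F|^{-1}E\{g_F(v)\,T(v,w_{-F})\}.
\end{equation}
This is the density of $S$ at $z$ times $E(T\mid S=z)$. The middle expression shows that the last one is the same for every frame. We abbreviate $R=R_m$, which integrates over $\{\Psi(y)=0\}$.

\subsection{Auxiliary results}
\begin{lemma}\label{lem:exact}
Let $Y$ be a measurable function of the weights with $\Psi(Y)=0$ whenever $\|Y\|<\log n$. Then on this ball $Y$ has the density $p_n(y)=R\{|\det\Psi'|\,1(Y=y)\}$.
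\end{lemma}
\begin{proof}
Fix a frame $F$ and the weights $w_{-F}$, and take $z=m(y)$ in the definition of $v$. Then $v$ is a $C^1$ function of $y$, and $\Psi(y)=0$ exactly when $w_F=v(y)$. Differentiating this relation gives $\Psi'=a_Fv'$ at $w_F=v(y)$. For a Borel subset $A$ of the ball, $v$ maps $\{y\in A:Y(v(y),w_{-F})=y\}$ bijectively onto $\{w_F:Y\in A\}$, with inverse $Y(\cdot,w_{-F})$. Changing variables,
\[
\pr(Y\in A\mid w_{-F})=\int_A\frac{g_F(v)}{|\det a_F|}\,\big\{|\det\Psi'|\,1(Y=y)\big\}\Big|_{w_F=v(y)}\dd y.
\]
Take expectations and use \eqref{eq:R}.
\end{proof}

\begin{lemma}\label{lem:mom}
Let $T=\sum_l\xi_l$, where the $\xi_l$ are centred and depend on disjoint sets of boundedly many weights. For $k\ge2$ and $\tau^2=\sum_l(E\|\xi_l\|^k)^{2/k}$,
\[
E\|T\|^k\le C_k\tau^k,\qquad R(\|T\|^k)\le C_kn^{d/2}\tau^k.
\]
\end{lemma}
\begin{proof}
The moment inequality and Minkowski's inequality give the first bound, using independence alone. They give the same bound for every partial sum of $T$. Split $T$ into the terms that involve a given frame and the others. The first part involves boundedly many weights, so each part $T_0$ is free of the weights of some frame. Using that frame in \eqref{eq:R}, together with \eqref{eq:frame}, gives $R(\|T_0\|^k)\le Cn^{d/2}E\|T_0\|^k$.
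\end{proof}

\begin{lemma}\label{lem:llt}
Let $\phi_V$ be the $N(0,V)$ density and $\partial_a$ the derivative along $a$. Then
\begin{align*}
R(1)&=\phi_V(m)-\frac\gamma6\sum_j\partial_{a_j}^3\phi_V(m)+O(n^{-3/4}),\\
R(\tr S')&=-\sum_jh_j\partial_{a_j}\phi_V(m)+O(n^{-3/4}).
\end{align*}
\end{lemma}
\begin{proof}
Let $T$ be $1$ or $w_j-1$, and use \eqref{eq:R} with a frame not containing $j$. Since $S_{-F}$ has a density, $z\mapsto R_z(T)$ is the convolution of a bounded density with an integrable function. It is therefore continuous, and its Fourier transform is $E(Te^{it^TS})$. By linearity the same holds for $T=\tr S'=\sum_jh_j(w_j-1)$. With $u_j=t^Ta_j$, it thus suffices to show that
\begin{equation}\label{eq:cf}
E(e^{it^TS})-e^{-t^TVt/2}\Big\{1+\frac\gamma6\sum_j(iu_j)^3\Big\},\qquad E(e^{it^TS}\tr S')-e^{-t^TVt/2}\sum_jih_ju_j
\end{equation}
are $O(n^{-3/4})$ in $L^1(\mathrm{d}t)$. Let $\psi_j$ be the characteristic function of $w_j-1$.

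For $\|t\|\le\log n$, the bounds \eqref{eq:size} give
\[
\sum_j(|u_j|^3+|h_ju_j|)\le Cn^{-1/2}\log^3n,\qquad\sum_j(u_j^4+|h_j|u_j^2)\le Cn^{-1}\log^4n.
\]
In particular $\max_j|u_j|\to0$. The first expectation in \eqref{eq:cf} is $\prod_j\psi_j(u_j)$, and the second is the first times $-i\sum_jh_j\psi_j'(u_j)/\psi_j(u_j)$. Near $0$,
\[
\log\psi_j(u)=-u^2/2+\gamma(iu)^3/6+O(u^4),\qquad\psi_j'(u)/\psi_j(u)=-u+O(u^2).
\]
Hence both differences are $O(n^{-1}\log^6n)$ on this set, whose volume is $O(\log^dn)$.

For $\|t\|>\log n$ the Gaussian terms contribute $O(n^{-1})$. Put $\psi_F(t)=\prod_{j\in F}\psi_j(u_j)$. As $w_j$ has a density and variance 1, we have $|\psi_j(u)|\le\exp\{-c\min(u^2,1)\}$. By \eqref{eq:frame}, each frame contains an index with $|u_j|\ge cn^{-1/2}\|t\|$. This and Plancherel's identity give
\[
\sup_{\|t\|>\log n}|\psi_F(t)|\le\exp(-cn^{-1}\log^2n),\qquad\int|\psi_F|^2\le Cn^{d/2}.
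\]
For $T=1$ or $w_j-1$, bound $|E(Te^{it^TS})|$ by the product of $|\psi_F|$ over the frames not containing $j$. Apply the Cauchy--Schwarz inequality to two factors and the uniform bound to the others. The integral over $\|t\|>\log n$ is then at most $Cn^{d/2}\exp(-c\log^2n)=O(n^{-1})$. Since $\sum_j|h_j|\le C$, this completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm}(a)}\label{sec:a}
\subsubsection*{Taylor expansion}
Only quantities free of the weights need to be expanded. At $y=0$ we have $m=-n^{-1/2}I_n^{-1/2}\nabla r(\hat\theta)$, $m'=\Id+O(n^{-1})$ and $V=\Id$. Apply Taylor's formula, and the uniform strong law to $D^3\ell$ and to products of at most three first and second derivatives of $\ell$. With errors $o(n^{-1/2})(1+\|y\|)^2$, we get
\begin{equation}\label{eq:taylor}
\begin{gathered}
m-y\simeq-n^{-1/2}\{b+\tfrac12Q(y)y\},\qquad m'-\Id\simeq-n^{-1/2}Q(y),\\
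V-\Id\simeq n^{-1/2}E_{p^*}(Hys^T+sy^TH^T),\\
\sum_jh_ja_j\simeq n^{-1/2}E_{p^*}(s\tr H),\qquad\sum_ja_j^{\otimes3}\simeq n^{-1/2}E_{p^*}(s^{\otimes3}).
\end{gathered}
\end{equation}
In particular all five quantities are $O(n^{-1/2}\log^2n)$.

\subsubsection*{Edgeworth expansion}
Let $Y$ be the standardized $\tilde\theta_U$. Lemma~\ref{lem:exact} applies because every $\theta_y$ is interior to $U$. Put
\[
\Xi=\|S'\|+\Big|\frac1n\sum_j(|w_j|-E|w_j|)\,\omega(x_j)\Big|.
\]
By \eqref{eq:size}, the bound $\omega\le CG$ and Lemma~\ref{lem:mom}, we have $R(\Xi^k)\le C_kn^{(d-k)/2}$. Take $k=4d+6$. We claim that on $\{\Psi(y)=0\}$,
\begin{equation}\label{eq:lin}
\Big||\det\Psi'|\,1(Y=y)-1-\tr(\Psi'-\Id)\Big|\le Cn^{-3/4}+C(n^{3/8}\Xi)^k.
\end{equation}
If $\Xi>n^{-3/8}$, this holds because the left side is at most $C(1+\Xi)^d$. Suppose $\Xi\le n^{-3/8}$. Then $\|\Psi'-\Id\|\le Cn^{-3/8}$, so $|\det\Psi'|=1+\tr(\Psi'-\Id)+O(n^{-3/4})$. Also
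\[
-n^{-1}D^2L(\theta_y)=I_n^{1/2}\Psi'I_n^{-1/2}J_n=J+o(1).
\]
Since $E|w_j|\le2^{1/2}$, the matrix $n^{-1}D^2L$ varies over $U$ by at most
\[
n^{-1}\sum_j|w_j|\,\omega(x_j)+C/n\le2^{-1/2}\lambda+o(1).
\]
So $L$ is strictly concave on $U$, and its critical point $\theta_y$ is its only maximizer there. Hence $Y=y$, which proves \eqref{eq:lin}.

Apply $R$ to \eqref{eq:lin}. We have $R(1)\le C$ by Lemma~\ref{lem:llt}, and $R\{(n^{3/8}\Xi)^k\}\le Cn^{d/2-k/8}=Cn^{-3/4}$. As $\Psi'=m'-S'$, Lemma~\ref{lem:exact} gives
\[
p_n(y)=\{1+\tr(m'-\Id)\}R(1)-R(\tr S')+O(n^{-3/4}).
\]
Insert Lemma~\ref{lem:llt} and linearize at $(m,V)=(y,\Id)$. Each derivative of $(z,V)\mapsto\phi_V(z)$ is bounded for $V$ near $\Id$, and a product of two quantities in \eqref{eq:taylor} is $O(n^{-3/4})$. Therefore
\begin{multline*}
p_n(y)=\phi(y)\Big[1-y^T(m-y)+\tr(m'-\Id)+\tfrac12y^T(V-\Id)y-\tfrac12\tr(V-\Id)\\
-\sum_jh_ja_j^Ty+\frac\gamma6\sum_j\{(a_j^Ty)^3-3\|a_j\|^2a_j^Ty\}\Big]+O(n^{-3/4}).
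\end{multline*}
Substituting \eqref{eq:taylor} produces \eqref{eq:q} and \eqref{eq:P} term by term:
\[
|p_n(y)-q_n(y)|\le o(n^{-1/2})(1+\|y\|)^5\phi(y)+Cn^{-3/4}.
\]
This proves \eqref{eq:sup}, and shows that the integral of $|p_n-q_n|$ over $\|y\|<\log n$ is $o(n^{-1/2})$. Since $b^Ty+P_3(y)$ is odd, $q_n$ integrates to 1, and the integral of $|q_n|$ outside the ball is $o(n^{-1/2})$. Hence $\pr(\|Y\|\ge\log n)=o(n^{-1/2})$, and \eqref{eq:tv} follows. Part (a) is now proved for bounded $g$.

\subsubsection*{Weights with an unbounded density}
Choose a bounded set $A$ with $\int_Ag>0$ on which $g$ is bounded. For $K>\sup_Ag$, let $\rho$ be the polynomial of degree at most three with
\[
\int_Aw^k\rho(w)g(w)\dd w=\int_{g>K}w^kg(w)\dd w,\qquad k=0,\ldots,3.
\]
This linear system has a fixed positive definite Gram matrix, and its right side tends to 0 as $K\to\infty$. Fix $K$ so large that $|\rho|\le1$ on $A$. Then $\bar g=g\{1(g\le K)+\rho1_A\}$ is bounded, and both $\bar g$ and $2g-\bar g$ are densities with the same first three moments as $g$.

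Generate each weight by tossing a fair coin to choose between them, and retain only the frames whose weights all come from $\bar g$. By Chebyshev's inequality, at least $cn$ frames remain with probability $1-O(n^{-1})$. Given any such outcome of the coins, (W) holds, so \eqref{eq:tv} holds with a bound that does not depend on the outcome. Averaging proves \eqref{eq:tv} for $g$. \qed

\subsection{Proof of Theorem~\ref{thm}(b) and (c)}
It remains to exclude maxima outside $U$. Take $g=0$ on $(-\infty,0]$, so that only positive weights matter, also under $R$. Let $G_0(x)=1+\sup\ell-\ell(x,\theta^*)$, which is integrable. For a finite set $A$ of indices, put
\[
\Gamma(A)=\sup_{\theta\notin U}\sum_{j\in A}\{\ell(x_j,\theta)-\ell(x_j,\theta^*)\}\le\sum_{j\in A}G_0(x_j).
\]
Regard the data as random for the moment. The positive parts of $\Gamma(A)/|A|$ are uniformly integrable, so Assumption~\ref{a:id} gives $\limsup_{|A|\to\infty}E_{p^*}\Gamma(A)/|A|\le-\epsilon$. Thus $E_{p^*}\Gamma(A)\le C\,1(A\ne\emptyset)-\epsilon|A|/2$ for all $A$. For $\theta\notin U$, writing $w_j=\int_0^\infty1(w_j>t)\dd t$ gives
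\[
\sum_{j\le N}w_j\{\ell(x_j,\theta)-\ell(x_j,\theta^*)\}\le\int_0^\infty\Gamma(\{j\le N:w_j>t\})\dd t.
\]
The mean of the right side over data and weights is at most
\[
C\,E\max_{j\le N}w_j-\epsilon N/2\le C(2N)^{1/2}-\epsilon N/2.
\]
Fix $N$ so that this is negative. Let $\zeta_1$ be the integral truncated below at a constant, chosen so that its mean is still negative. Then $|\zeta_1|\le C+\sum_{j\le N}w_jG_0(x_j)$.

Define $\zeta_2,\ldots,\zeta_{\lfloor n/N\rfloor}$ likewise from the following blocks of $N$ indices, and let $\zeta_0$ be the sum of $w_jG_0(x_j)$ over the indices left over. As $r$ is bounded above,
\[
\sup_{\theta\notin U}L(\theta)-L(\theta^*)\le C+\sum_l\zeta_l.
\]
For almost every data sequence $\max_{j\le n}G_0(x_j)=o(n)$, and the strong law gives $\sum_lE\zeta_l\le-cn$. Hence the event $\mathcal E=\{\tilde\theta\ne\tilde\theta_U\}$ forces $n^{-1}\sum_l(\zeta_l-E\zeta_l)\ge c/2$. By Markov's inequality and Lemma~\ref{lem:mom}, for every $k\ge2$,
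\begin{equation}\label{eq:far}
\pr(\mathcal E)\le C_k\tau_n^k,\qquad R(1_{\mathcal E})\le C_kn^{d/2}\tau_n^k,\qquad\tau_n=\frac1n\Big\{\sum_jG_0(x_j)^2\Big\}^{1/2},
\end{equation}
where the second bound is for bounded $g$.

Now $\tau_n^2\le\{n^{-1}\max_jG_0(x_j)\}\{n^{-1}\sum_jG_0(x_j)\}\to0$, which proves (b). In (c) we may assume $\eta\le1$, and then
\[
\tau_n\le\frac1n\Big\{\sum_jG_0(x_j)^{1+\eta}\Big\}^{1/(1+\eta)}=O(n^{-\eta/(1+\eta)}).
\]
For large $k$ both bounds in \eqref{eq:far} are $O(n^{-1})$. The first transfers \eqref{eq:tv} to $\tilde\theta$. The second transfers \eqref{eq:sup}, because Lemma~\ref{lem:exact} applies to the standardized $\tilde\theta$, and \eqref{eq:lin} holds for it after adding $C1_{\mathcal E}$ to the right side. \qed

\section{Proof of Proposition~\ref{prop}}\label{app:ex}
In all three examples $\Theta=\R$, $\theta^*=0$, $B=(-1,1)$, $w_0=0$ and $\pi$ is normal. The smoothness and moment conditions, and the linear independence of $\ell'$ and $\ell''$, hold by inspection.

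(a) Let $x=(u,v)$ with $v>0$, and
\[
f(x|\theta)=\begin{cases}\phi(u-\theta)e^{-v},&|\theta|<2,\\ \phi(u-\theta)(1+v)^{-2},&|\theta|\ge2.\end{cases}
\]
Under $p^*$, let $u\sim N(0,1)$ be independent of $v$. Put $n_k=2^{k^4}$. For each $k\ge2$, let $v$ be uniform on $[n_k/k^3,n_k/k^3+1]$ with probability $k/n_k$, and otherwise let it be uniform on $[0,1]$. Then $E_{p^*}v=1/2+\sum_{k\ge2}k^{-2}<2$. Since
\[
\ell(x,\theta)-\ell(x,0)=u\theta-\theta^2/2+1(|\theta|\ge2)\{v-2\log(1+v)\},
\]
Assumptions \ref{a:lik} and \ref{a:id} hold.

Let $\bar u_w$ and $\bar v_w$ be the weighted means. If $|\tilde\theta|<2$, then $\tilde\theta=\bar u_w$. If $\bar v_w>8$, then $|\tilde\theta|\ge2$. Indeed, $v-2\log(1+v)\ge v/2-2$, so moving from $\bar u_w$ to the nearest $\theta$ with $|\theta|\ge2$ gains more than 2 per unit weight in the last term and loses at most 2 in the quadratic.

Take $n=n_k$. With probability at least $1-e^{-k}$, some observation has $v\ge n/k^3$. Relabel it as the first, which does not change the law of the $u_j$. The share $\chi=w_1/\sum_jw_j$ is $\mathrm{Beta}(1,n-1)$, so the event $\mathcal D=\{8k^3<n\chi<9k^3\}$ has probability $\{1+o(1)\}e^{-8k^3}=n^{-o(1)}$. On $\mathcal D$ we have $\bar v_w>8$. Thus on $(-2,2)$ the density of $\tilde\theta$ is at most that of $\bar u_w$ with the contribution of $\mathcal D$ removed.

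Theorem~\ref{thm}(c) for the normal location model shows that $\bar u_w$ has the expansion $q_n$. Moreover $\bar u_w=\chi u_1+(1-\chi)\bar u_w^-$, where the weighted mean $\bar u_w^-$ of $u_2,\ldots,u_n$ is independent of $\chi$. The same theorem applies to $\bar u_w^-$, and $n^{1/2}\chi\to0$ on $\mathcal D$. So the standardized density of $\bar u_w$ given $\mathcal D$ tends to $\phi$ uniformly on bounded intervals, in probability. Almost everywhere on such an interval,
\[
p_n(y)\le q_n(y)+o_P(n^{-1/2})-\{\phi(y)+o_P(1)\}\,\pr(\mathcal D),
\]
with uniform error terms. This proves (a).

(b) Let $x=(z,u)$, where $z$ is uniform on $(0,1)$ and $u$ given $z$ is Poisson with mean $e^{\theta z}$, and generate the data at $\theta=0$. Then $\ell=u\theta z-e^{\theta z}-\log u!$ is non-positive and strictly concave in $\theta$, so Assumptions \ref{a:lik} and \ref{a:id} hold. Take $W\sim N(1,1)$. If the observation with the largest $z$ has a negative weight, then $L(\theta)\to\infty$ as $\theta\to\infty$.

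(c) Take the well-specified normal location model and a non-negative $W$ whose density near 1 is proportional to $|w-1|^{-1}(\log|w-1|)^{-2}$. For fixed data and small $\delta$, the event $\max_j|w_j-1|<\delta$ implies $|Y|\le C_n\delta$. Its probability is at least $\{c/\log(1/\delta)\}^n$, which is not $O(\delta)$ as $\delta\to0$. \qed

\begin{thebibliography}{99}
\bibitem[Almudevar et~al.(2000)]{afr} A. Almudevar, C. Field and J. Robinson. The density of multivariate M-estimates. \emph{Ann. Statist.}, 28:275--297, 2000.
\bibitem[Bhattacharya and Ghosh(1978)]{bg} R. N. Bhattacharya and J. K. Ghosh. On the validity of the formal Edgeworth expansion. \emph{Ann. Statist.}, 6:434--451, 1978.
\bibitem[Das and Lahiri(2019)]{dl} D. Das and S. N. Lahiri. Second order correctness of perturbation bootstrap M-estimator of multiple linear regression parameter. \emph{Bernoulli}, 25:654--682, 2019.
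\bibitem[Das et~al.(2025)]{dbp} S. Das, D. Bandyopadhyay and D. Pati. Model-based inference in complex surveys through targeted resampling of weights. arXiv:2504.11636, 2025.
\bibitem[Evans and Gariepy(1992)]{eg} L. C. Evans and R. F. Gariepy. \emph{Measure Theory and Fine Properties of Functions}. CRC Press, 1992.
\bibitem[Field(1982)]{field} C. Field. Small sample asymptotic expansions for multivariate M-estimates. \emph{Ann. Statist.}, 10:672--689, 1982.
\bibitem[Ghosh(1994)]{ghosh} J. K. Ghosh. \emph{Higher Order Asymptotics}. Institute of Mathematical Statistics, 1994.
\bibitem[Hillier and Armstrong(1999)]{ha} G. Hillier and M. Armstrong. The density of the maximum likelihood estimator. \emph{Econometrica}, 67:1459--1470, 1999.
\bibitem[Jennrich(1969)]{jennrich} R. I. Jennrich. Asymptotic properties of non-linear least squares estimators. \emph{Ann. Math. Statist.}, 40:633--643, 1969.
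\bibitem[Jensen and Wood(1998)]{jw} J. L. Jensen and A. T. A. Wood. Large deviation and other results for minimum contrast estimators. \emph{Ann. Inst. Statist. Math.}, 50:673--695, 1998.
\bibitem[Lyddon et~al.(2019)]{lyddon} S. P. Lyddon, C. C. Holmes and S. G. Walker. General Bayesian updating and the loss-likelihood bootstrap. \emph{Biometrika}, 106:465--478, 2019.
\bibitem[Marcinkiewicz and Zygmund(1937)]{mz} J. Marcinkiewicz and A. Zygmund. Sur les fonctions ind\'ependantes. \emph{Fund. Math.}, 29:60--90, 1937.
\bibitem[Newton and Raftery(1994)]{newton} M. A. Newton and A. E. Raftery. Approximate Bayesian inference with the weighted likelihood bootstrap. \emph{J. R. Statist. Soc. B}, 56:3--48, 1994.
\bibitem[Perlman(1972)]{perlman} M. D. Perlman. On the strong consistency of approximate maximum likelihood estimators. \emph{Proc. Sixth Berkeley Symp. Math. Statist. Probab.}, 1:263--281, 1972.
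\bibitem[Pompe(2021)]{pompe} E. Pompe. Introducing prior information in Weighted Likelihood Bootstrap with applications to model misspecification. arXiv:2103.14445, 2021.
\bibitem[Prokhorov(1952)]{prokhorov} Yu. V. Prokhorov. A local theorem for densities. \emph{Dokl. Akad. Nauk SSSR}, 83:797--800, 1952.
\bibitem[Scheff\'e(1947)]{scheffe} H. Scheff\'e. A useful convergence theorem for probability distributions. \emph{Ann. Math. Statist.}, 18:434--438, 1947.
\bibitem[Skovgaard(1990)]{skovgaard} I. M. Skovgaard. On the density of minimum contrast estimators. \emph{Ann. Statist.}, 18:779--789, 1990.
\bibitem[van der Vaart and Wellner(1996)]{vw} A. W. van der Vaart and J. A. Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.
\end{thebibliography}
\end{document}
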